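# How local is a smoothing spline? Exponential bounds for arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothing spline of order $m$ is a weighted average of the observations. Nychka (1995) proved that the weights decay exponentially if the design is close to a positive density and an associated Green's function has an exponential envelope. We remove both conditions and study the best possible rate. Distance is measured by df, the sum of the leverages of the observations between two points. For every order, every smoothing parameter and every design on an interval with at least $m$ distinct points, the weight function, normalized by its diagonal, is at most $1.4\exp\{-\mathrm{df}/(14m)\}$ in absolute value. The largest exponent valid for all designs is exactly $2$ for linear splines and exactly $1.2859\ldots$ for cubic splines. For higher orders it is determined up to an absolute factor. We also bound derivatives of order less than $m$, and give an equivalent kernel approximation relative to any distribution sufficiently close to the design, with or without a density.

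*Key words and phrases.* Smoothing spline, equivalent kernel, leverage, total positivity.

## 1. Introduction

Suppose that $Z_j=\theta(t_j)+\varepsilon_j$ is observed at points $t_1\le\dots\le t_n$ of $[0,1]$, at least $m$ of which are distinct. For $\lambda>0$, the smoothing spline of order $m$ minimizes
$$\frac1n\sum_{j=1}^n(Z_j-u(t_j))^2+\lambda\int_0^1(u^{(m)})^2$$
over the Sobolev space $W_2^m[0,1]$. The minimizer has the form $\hat\theta(t)=n^{-1}\sum_jw(t,t_j)Z_j$. We ask how quickly the weight $w(t,\tau)$ must decrease as $\tau$ moves away from $t$.

Silverman (1984) and Messer and Goldstein (1993) approximated $w$ by kernels with bandwidth proportional to $\rho=\lambda^{1/2m}$. Nychka (1995, Theorem 2.1) proved the finite sample bound
$$|w(t,\tau)|\le C\rho^{-1}e^{-c|t-\tau|/\rho},$$
with companion bounds for $\partial w/\partial t$ and for $w-G_\lambda$. Here $G_\lambda$ is the Green's function of a limiting design with a positive density. His theorem assumes an exponential envelope for $G_\lambda$. It also requires the Kolmogorov distance $D_n$ between the two designs to be small compared with $\rho$.

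The Green's function was studied further by Abramovich and Grinshtein (1999) and Chiang, Rice and Wu (2001). Eggermont and LaRiccia (2006a, b) treated all orders and random designs, for densities bounded away from zero and infinity. All of this work rests on a regular limiting design.

Decay for arbitrary knots is classical in the case of interpolation [Birkhoff and de Boor (1964), de Boor (1976), Demko (1977); see also Passenbrunner and Shadrin (2014)]. For general $m$, the rates in those papers are governed by condition numbers of B-spline matrices, which grow exponentially with $m$.

*Degrees of freedom as a distance.* An arbitrary design has no single bandwidth, but the fit supplies its own scale. Let $A_{ij}=w(t_i,t_j)/n$ be the hat matrix. We show that, for every design and every $\lambda$,
$$|A_{ij}|\le1.4\,(A_{ii}A_{jj})^{1/2}\exp\Big(-\frac1{14m}\sum_{l:\,t_i<t_l<t_j}A_{ll}\Big),\qquad i\le j.$$
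The exponent has the right order in $m$. For cubic splines ($m=2$) we find the best exponent exactly, allowing a larger constant in front. It is $1.2859\ldots$. This is smaller than both the value $2$ given by Silverman's kernel and the value $\log(2+\sqrt3)=1.3169\ldots$ given by equally spaced interpolation. It is approached by designs made of close pairs of points.

*Outline.* Section 2 states the results. Section 3 writes the weight function as a mixture of interpolation kernels, and Section 4 proves the bound for general $m$. Section 5 treats $m=1,2$ and sharpness, with one lemma deferred to the Appendix. Section 6 deals with derivatives and the equivalent kernel. Section 7 records what remains open.

## 2. Main results

### 2.1. Definitions and assumptions

Throughout, $\lambda>0$ and $F$ is a distribution on $[0,1]$ with at least $m$ support points. Let $w_F$ be the reproducing kernel of $W_2^m[0,1]$ for the inner product
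$$\langle u,v\rangle_F=\int uv\,dF+\lambda\int u^{(m)}v^{(m)}.$$
If $F_n$ is the empirical distribution of the design, then $w=w_{F_n}$. If $F$ is a limiting design, then $w_F$ is the equivalent kernel $G_\lambda$. For $t\le\tau$ put
$$r(t,\tau)=\frac{w_F(t,\tau)}{\{w_F(t,t)w_F(\tau,\tau)\}^{1/2}},\qquad \mathrm{df}(t,\tau)=\int_{(t,\tau)}w_F(s,s)\,dF(s).$$

**Definition.** A pair $(K,\alpha)$ of positive numbers is *admissible* for order $m$ if
$$|r(t,\tau)|\le Ke^{-\alpha\,\mathrm{df}(t,\tau)}\tag{2.1}$$
for all designs $F=F_n$, all $\lambda$ and all $t\le\tau$. The supremum of the exponents of admissible pairs is denoted by $\alpha_m$.

### 2.2. The main theorem

Let $r_0=2-\sqrt3$ and
$$\alpha^*=\min_{0<r\le r_0}\frac{(1-r^2)\log(1/r)}{2-4r}=1.2859\ldots.$$

**Theorem 2.1.** *For every $F$ with at least $m$ support points, every $\lambda>0$ and all $0\le t\le\tau\le1$:*

(i) $|r(t,\tau)|\le1.4\exp\{-\mathrm{df}(t,\tau)/(14m)\}$.

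(ii) *If $m=1$, then $|r(t,\tau)|\le\exp\{-2(\mathrm{df}(t,\tau)-1)\}$. If $m=2$, then $|r(t,\tau)|\le\exp\{-\alpha^*(\mathrm{df}(t,\tau)-6)\}$.*

*Moreover:*

(iii) *$\alpha_1=2$, $\alpha_2=\alpha^*$ and, for every $m$,*
$$\frac1{14m}\le\alpha_m\le2m\sin^2\frac\pi{2m}<\frac5m.$$

### 2.3. Derivatives and the equivalent kernel

Superscripts $(i,j)$ denote partial derivatives in the two arguments. Put
$$\eta_n=\sup_{u\ne0}\frac{|\int u^2\,d(F_n-F)|}{\langle u,u\rangle_F},\qquad \Omega_{ij}(t,\tau)=\{w_F^{(i,i)}(t,t)\,w_F^{(j,j)}(\tau,\tau)\}^{1/2}.$$

**Theorem 2.2.** *Let $(K,\alpha)$ be admissible, let $K_1=mKe^{(2m+4)\alpha}$, and let $\mathrm{df}$ refer to $F$. For $0\le i,j<m$ and $t\le\tau$:*

(i) $|w_F^{(i,j)}(t,\tau)|\le K_1\Omega_{ij}(t,\tau)e^{-\alpha\,\mathrm{df}(t,\tau)}$.

(ii) *If $0<\beta<\alpha$ and $\delta_n=\{1+1/\beta+K_1/(\alpha-\beta)\}\eta_n<1$, then*
$$|w^{(i,j)}(t,\tau)-w_F^{(i,j)}(t,\tau)|\le\frac{K_1\delta_n}{1-\delta_n}\,\Omega_{ij}(t,\tau)e^{-\beta\,\mathrm{df}(t,\tau)}.$$

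To compare with the classical setting, let $F$ have a density bounded away from zero and infinity, and let $\rho\le1$. The scaled Sobolev inequality gives $\Omega_{ij}\le C\rho^{-1-i-j}$. A test function of width $\rho$ gives $w_F(s,s)\ge c/\rho$, so $\mathrm{df}(t,\tau)\ge c|t-\tau|/\rho$. Integration by parts gives $\eta_n\le CD_n/\rho$. Thus Theorem 2.2 yields Nychka's three inequalities for $m\ge2$, and the first two for $m=1$, up to the values of the constants.

For a random sample from such an $F$, Lemma 4 of Eggermont and LaRiccia (2006b) gives $\eta_n^2=O(\log n/(n\rho))$ almost surely, uniformly for $n^{-1}\log n\le\rho\le1/2$.

## 3. Mixture representation of the weight function

Set $\mu=F/\lambda$ and
$$Q(u,v)=\int u^{(m)}v^{(m)}+\int uv\,d\mu.$$
The kernel of $Q$ is $k=\lambda w_F$. Its correlation function is $r$, and $\mathrm{df}(t,\tau)=\int_{(t,\tau)}k(s,s)\,d\mu(s)$. By a change of scale, $\mu$ may be any finite measure with at least $m$ support points on any bounded interval. The *covariance* of two linear functionals will mean the $Q$-inner product of their representers.

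Two elementary facts will be used often. First, at any point $x$ the function space splits orthogonally as
$$H_{<x}\oplus\mathcal J_x\oplus H_{>x}.\tag{3.1}$$
Here $\mathcal J_x$ is spanned by the representers of $u(x),\dots,u^{(m-1)}(x)$. These functionals vanish on the other two summands, whose members are supported to the left and to the right of $x$, respectively.

Second, to *pin* $N$ points is to restrict $Q$ to the functions that vanish there. This is the limit of adding large masses at those points. It subtracts from $k$ a sum of $N$ terms $e(t)e(\tau)$ with $Q(e,e)=1$, so it lowers df by at most $N$. In particular, a single point carries at most one degree of freedom.

In the *clamped problem*, $\mu$ has finitely many atoms $s_j\in(a,b)$, with masses $z_j$, and the functions on $[a,b]$ have zeros of order $m$ at both ends.

**Lemma 3.1.** *If (2.1) holds for all clamped problems, then $(K,\alpha)$ is admissible. An admissible pair satisfies (2.1) for every $F$.*

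**Proof.** Clamp at $\pm R$. The restriction of the kernel to $[0,1]$ corresponds to the form $Q_R(u,u)$ given by the least energy of an extension of $u$. Extending $u$ by its Taylor polynomials of degree $m-1$, cut off smoothly at scale $R$, shows that $Q\le Q_R\le(1+C/R)Q$. So the kernels converge uniformly as $R\to\infty$.

Next choose designs with $F_n\to F$ weakly. The forms converge in norm, because the unit ball of $W_2^m$ is precompact in $C[0,1]$. Again the kernels converge uniformly. Since $(t,\tau)$ is open, the lower limit of the degrees of freedom is at least their value for $F$. □

We work with the clamped problem until Section 5.3. Let $\Gamma$ be its kernel when $\mu=0$. For a finite set $X\subset(a,b)$, let $k_X$ be the kernel obtained from $\Gamma$ by pinning $X$, and let $\Gamma_X$ be the matrix of $\Gamma$ on $X$. Write $\boldsymbol\Gamma$ for the matrix on all the atoms, and $Z=\mathrm{diag}(z_j)$.

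The next identity is known in determinantal sampling [Fanuel, Schreurs and Suykens (2020, Corollary 2)].

**Lemma 3.2.** *Let $\omega_X=\det\Gamma_X\prod_{s_j\in X}z_j$, where $X$ ranges over all sets of atoms. Then*
$$\det(I+\boldsymbol\Gamma Z)\,k(t,\tau)=\sum_X\omega_Xk_X(t,\tau).$$

**Proof.** Let $\gamma_t=(\Gamma(s_j,t))_j$. Then $k(t,\tau)=\Gamma(t,\tau)-\gamma_t^T(Z^{-1}+\boldsymbol\Gamma)^{-1}\gamma_\tau$, so the left side equals
$$\det Z\cdot\det\begin{pmatrix}\Gamma(t,\tau)&\gamma_t^T\\ \gamma_\tau&Z^{-1}+\boldsymbol\Gamma\end{pmatrix}.$$
Expand in the diagonal entries $1/z_j$. □

## 4. Proof of Theorem 2.1(i)

Let $m\ge2$; the case $m=1$ will follow from part (ii). We show that the correlation $r_X$ of $k_X$ is submultiplicative in absolute value, and that it loses a fixed factor over about $3m$ knots.

### 4.1. Preliminary lemmas

Inner products and norms in this section are those of $L_2(a,b)$. Put $f_\xi(s)=(s-\xi)_+^{m-1}/(m-1)!$. Let $\mathcal S_X$ be the span of $1,s,\dots,s^{m-1}$ and the $f_\xi$ with $\xi\in X$. Let $P=P_X$ be the orthogonal projection onto $\mathcal S_X$, with kernel $P(s,s')$.

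The map $u\mapsto u^{(m)}$ carries the clamped functions that vanish on $X$ onto $\mathcal S_X^\perp$, and $u(t)=(-1)^m\langle u^{(m)},f_t\rangle$. Hence
$$k_X(t,\tau)=\langle(I-P)f_t,(I-P)f_\tau\rangle.\tag{4.1}$$

We need two classical facts [Schoenberg and Whitney (1953), Karlin (1968)]. For every order, the above basis, listed with increasing knots, has a nonnegative collocation determinant at increasing points. Also, by the composition formula, $\det[\langle\varphi_i,\psi_j\rangle]$ is the integral of $\det[\varphi_i(y_l)]\det[\psi_j(y_l)]$ over increasing $y$.

**Lemma 4.1.** *If $t<s<\tau$ lie outside $X$, then $|r_X(t,\tau)|\le|r_X(t,s)r_X(s,\tau)|$.*

**Proof.** By (4.1), $k_X(t,\tau)$ is a positive multiple of the mixed Gram determinant of two lists: the basis followed by $f_t$, and the basis followed by $f_\tau$. Sorting the knots shows that $(-1)^{N_X}k_X(t,\tau)\ge0$, where $N_X$ is the number of points of $X$ in $(t,\tau)$. Therefore
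$$k_{X\cup\{s\}}(t,\tau)=k_X(t,\tau)-k_X(t,s)k_X(s,\tau)/k_X(s,s)$$
has the opposite weak sign, which proves the claim. □

Let $\chi_x$ be the indicator of $(x,b)$, and put $V(x)=\|(I-P)\chi_x\|^2$. For a kernel $U$ define the seminorm
$$[U]_x^2=\iint_{s<x<s'}(s'-s)U(s,s')^2\,ds\,ds'.$$
Let $Mf(s)=sf(s)$, $Jf(s)=\int_a^sf$ and $T=M-mJ$. Direct calculation gives
$$Tf_\xi=\xi f_\xi,\qquad T\mathcal S_X\subset\mathcal S_X,\qquad (J+J^*)f=\langle f,1\rangle1.\tag{4.2}$$
The next lemma is a commutator sum rule, in the spirit of those of Harrell and Stubbe (1997).

**Lemma 4.2.** $[P]_x^2=mV(x)/2$.

**Proof.** Write $\chi$ for $\chi_x$ and for multiplication by it. By symmetry of the kernel and (4.2),
$$[P]_x^2=\mathrm{tr}\{P\chi(I-P)MP\}=m\,\mathrm{tr}\{P\chi(I-P)JP\}.$$
Let $\{e_i\}$ be an orthonormal basis of $\mathcal S_X$. Since $P1=1$,
$$\mathrm{tr}(P\chi JP)=\sum_i\int_x^be_i\,Je_i=\tfrac12\{\|P1\|^2-\|P(1-\chi)\|^2\}=\|\chi\|^2-\tfrac12\|P\chi\|^2.$$
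Also $\mathrm{tr}(P\chi PJ)=\frac12\mathrm{tr}\{P\chi P(J+J^*)\}=\frac12\|\chi\|^2$. Subtracting gives the result. □

**Lemma 4.3.** $V(x)P(x,x)\le1/4$ *for* $a<x<b$.

**Proof.** Let $\ell=\dim\mathcal S_X$, and let $\mathcal S'$ be the $(\ell-1)$-dimensional space of derivatives. Convolve its basis, extended by zero, with a Gaussian density. By the composition formula and the strict total positivity of the Gaussian kernel, this gives a Chebyshev system. Its antiderivatives converge uniformly to the original ones as the variance tends to zero. We may therefore assume that $\mathcal S'$ is a smooth Chebyshev space and that $\mathcal S_X$ consists of all its antiderivatives.

Put $R=(P\chi_x)(x)$. The projection of $\chi_x$ onto $\{q\in\mathcal S_X:q(x)=0\}$ is $f=P\chi_x-RP(x,\cdot)/P(x,x)$. Since $P1=1$,
$$\int_a^xf=V(x)-R(1-R)/P(x,x).$$
It suffices to show that this number is not positive. Suppose it is positive, and define
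$$v(s)=-\int_a^sf\quad(s\le x),\qquad v(s)=-\int_s^b(1-f)\quad(s>x).$$
Then $v(a)=v(b)=0$, $v(x-)<0$ and $v(x+)=-\|\chi_x-f\|^2<0$. If $q\in\mathcal S_X$ and $q(x)=0$, then $\langle v,q'\rangle=-\langle\chi_x-f,q\rangle=0$. So $v\perp\mathcal S'$, and $v$ has at least $\ell-1$ sign changes.

Choose $\ell$ components of $\{v\ne0\}$ with alternating signs. In a component not containing $x$, the function $f'=-v''$ takes the sign of $v$ somewhere, because $v$ vanishes at both ends. The same is true in the component containing $x$. Otherwise $v$ would be concave from the left end of that component up to $x$. As $v'(x-)=0$, it would be nondecreasing there, contrary to $v(x-)<0$.

Thus $f'$ has at least $\ell-1$ sign changes, which is impossible in $\mathcal S'$. □

**Lemma 4.4.** *If $t<\tau$ lie outside $X$ and $\int_t^\tau P(x,x)\,dx\ge3m$, then $|r_X(t,\tau)|\le4/5$.*

**Proof.** Let $g_t$ be the unit vector along $(I-P)f_t$. Then $r=r_X(t,\tau)=\langle g_t,g_\tau\rangle$, and $|r|<1$ by linear independence. We have $g_t\perp1$ and $Tg_t-tg_t\in\mathcal S_X$. Hence (4.2) gives
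$$\langle Mg_t,g_t\rangle=t,\qquad\langle Mg_\tau,g_\tau\rangle=\tau,\qquad\langle Mg_t,g_\tau\rangle=r(t+\tau)/2.$$
The two eigenvalues of the compression of $M$ to $\mathrm{span}(g_t,g_\tau)$ therefore differ by $(\tau-t)/\sqrt{1-r^2}$. If $e_+,e_-$ are orthonormal eigenvectors, then for every $x$,
$$\frac{\tau-t}{\sqrt{1-r^2}}=\int(s-x)(e_+^2-e_-^2)\,ds\le\int|s-x|(e_+^2+e_-^2)\,ds.\tag{4.3}$$

The kernel $g_t(s)g_t(s')$ is that of $P_{X\cup\{t\}}-P_X$. Adding a knot can only decrease $V$, so by Lemma 4.2 its squared seminorm is at most $2mV(x)$. Since $g_t^2$ is a probability density with mean $t$, this says that
$$\int_{s>x}(s-t)g_t^2\,ds=\int_{s<x}(t-s)g_t^2\,ds\le2mV(x).$$
For $x\ge t$ the first integral dominates $\int(s-x)_+g_t^2$. For $x\le t$ the second dominates $\int(x-s)_+g_t^2$. In either case,
$$\int|s-x|\,g_t^2\,ds\le|x-t|+4mV(x).\tag{4.4}$$

Let $\tilde g$ be the unit vector along $(I-P_{X\cup\{t\}})f_\tau$. It satisfies (4.4) with $\tau$ in place of $t$, and $g_t^2+\tilde g^2=e_+^2+e_-^2$. For $t<x<\tau$, (4.3) and Lemma 4.3 now give
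$$(\tau-t)\{(1-r^2)^{-1/2}-1\}\le8mV(x)\le2m/P(x,x).$$
Multiply by $P(x,x)$ and average over $(t,\tau)$. It follows that $(1-r^2)^{-1/2}\le5/3$. □

### 4.2. Completion of the proof

Let $D=\int_t^\tau P(x,x)\,dx$. The splines supported in $[t,\tau]$ form a space of dimension at least $N_X-m$, so $D\ge N_X-m$. If $D>3m$, cut $(t,\tau)$ at points outside $X$ into $\lceil D/(3m)\rceil-1$ pieces, each satisfying the hypothesis of Lemma 4.4. With $\vartheta=(4/5)^{1/(3m)}$, Lemma 4.1 gives
$$|k_X(t,\tau)|\le(5/4)^{4/3}\vartheta^{N_X}\{k_X(t,t)k_X(\tau,\tau)\}^{1/2}.\tag{4.5}$$
This is trivially true as well if $D\le3m$, or if $t$ or $\tau$ belongs to $X$.

Multiply the masses in $(t,\tau)$ by $\vartheta$, and call the resulting mass matrix and kernel $Z_\vartheta$ and $k_\vartheta$. This multiplies $\omega_X$ by $\vartheta^{N_X}$. By Lemma 3.2, (4.5) and the Cauchy–Schwarz inequality,
$$|k(t,\tau)|\le(5/4)^{4/3}\,\frac{\det(I+\boldsymbol\Gamma Z_\vartheta)}{\det(I+\boldsymbol\Gamma Z)}\,\{k_\vartheta(t,t)k_\vartheta(\tau,\tau)\}^{1/2}.$$
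The new form is at least $\vartheta Q$, so $k_\vartheta(s,s)\le k(s,s)/\vartheta$.

The ratio of determinants equals $\det\{I-(1-\vartheta)A'\}$, where $A'$ has entries $(z_iz_j)^{1/2}k(s_i,s_j)$ for the atoms in $(t,\tau)$. The eigenvalues of $A'$ lie in $[0,1]$ and sum to $\mathrm{df}(t,\tau)$. Hence
$$|r(t,\tau)|\le(5/4)^{4/3}\vartheta^{-1}e^{-(1-\vartheta)\mathrm{df}(t,\tau)}.$$
For $m\ge2$ the constant is at most $(5/4)^{3/2}<1.4$, and $1-\vartheta>0.072/m>1/(14m)$. Lemma 3.1 completes the proof. □

## 5. Exact exponents for linear and cubic splines

Let $\Sigma$ be a nonsingular $2\times2$ covariance matrix with inverse $E$ and absolute correlation $r>0$. We will use
$$|\Sigma_{12}|=\frac{r^2}{(1-r^2)|E_{12}|},\qquad\Sigma_{11}+\Sigma_{22}\ge\frac{2|\Sigma_{12}|}r.\tag{5.1}$$
Recall that the quadratic form of an inverse covariance matrix gives the least energy of a function on which the functionals take prescribed values.

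### 5.1. Linear splines

Let $x_1<\dots<x_N$ be the atoms in $(t,\tau)$. We may assume $N\ge1$. Let $r_i=|r(x_i,x_{i+1})|$. Since $\mathcal J_x$ has dimension one, (3.1) gives $|r(t,\tau)|\le\prod r_i$.

The inverse covariance form of the values $u_i=u(x_i)$ is
$$\sum z_iu_i^2+\sum(u_{i+1}-u_i)^2/(x_{i+1}-x_i)$$
plus nonnegative multiples of $u_1^2$ and $u_N^2$. Its trace against the covariance matrix is $N$. For an adjacent pair, $E_{12}=-1/(x_{i+1}-x_i)$. By (5.1), the $i$th difference term contributes at least $2r_i/(1+r_i)$ to the trace. Therefore
$$\mathrm{df}(t,\tau)\le1+\sum_{i<N}\frac{1-r_i}{1+r_i}\le1+\frac12\sum_{i<N}\log\frac1{r_i}.$$
This proves (ii) for $m=1$. Together with $|r|\le1$, it also gives (i).

### 5.2. Cubic splines

A *solution* is a $C^2$ piecewise cubic $y$ whose third derivative jumps by $-z_jy(s_j)$ at each atom and nowhere else. It is a *left* solution if it is clamped at $a$, and a *right* solution if it is clamped at $b$. For two solutions put
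$$W_{ij}=u^{(i)}y^{(j)}-u^{(j)}y^{(i)},\qquad0\le i<j\le3.$$
The following is an oscillation argument of the kind used by Leighton and Nehari (1958).

**Lemma 5.1.** *If at some point all $W_{ij}\ge0$ and $W_{23}>0$, then all $W_{ij}>0$ to its right. For two independent left solutions, the $W_{ij}$ have a common strict sign on $(a,b)$. At an interior zero of a nontrivial left solution $y$, the derivatives $y',y'',y'''$ have a common strict sign.*

**Proof.** Between atoms,
$$W_{01}'=W_{02},\quad W_{02}'=W_{03}+W_{12},\quad W_{03}'=W_{12}'=W_{13},\quad W_{13}'=W_{23},\quad W_{23}'=0.$$
At an atom of mass $z$, only $W_{13}$ and $W_{23}$ jump, by $zW_{01}$ and $zW_{02}$. This proves the first claim. The second follows by starting from $(s-a)^2$ and $(s-a)^3$. For the third, note that $W_{0j}=uy^{(j)}$ at a zero of $y$. □

Let $u=k(\cdot,\tau)$, which is a left solution up to $\tau$. We may assume $t<\tau$ and $u(t)\ne0$. By Lemma 5.1 its zeros $x_1<\dots<x_N$ in $(t,\tau)$ are simple. Pin them. This leaves $u$ unchanged and cannot increase $k(t,t)$, so it cannot decrease $|r(t,\tau)|$.

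Put $x_0=t$ and $x_{N+1}=\tau$, and call $(x_i,x_{i+1})$ the $i$th *cell*. Define
$$L_0h=h(t),\qquad L_ih=h'(x_i)\quad(1\le i\le N),\qquad L_{N+1}h=h(\tau).$$
In the pinned problem, let $r_i$ be the absolute correlation of $L_i$ and $L_{i+1}$, and let $d_i$ be the degrees of freedom of the $i$th cell. At a pin, $\mathcal J_x$ has dimension one. The original quantities therefore satisfy
$$|r(t,\tau)|\le\prod_{i=0}^Nr_i,\qquad\mathrm{df}(t,\tau)\le N+\sum_{i=0}^Nd_i.\tag{5.2}$$
Let $c_i$ be the degrees of freedom of the $i$th cell when it is clamped at both of its ends.

**Lemma 5.2.** *Let $E$ be the inverse covariance matrix of $(L_i,L_{i+1})$. Let $E^0$ be the same matrix after the masses inside the cell are deleted. Then $E^0_{12}\ne0$ and*
$$E_{12}=e^{-\sigma_i}E^0_{12}\qquad\text{with }\sigma_i\ge\tfrac32c_i.$$

The proof is in the Appendix. Since $E-E^0$ is positive semidefinite, the lemma implies
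$$c_i\le\tfrac23\log(1/r_i).\tag{5.3}$$

*Counting degrees of freedom.* Let $\{e_l\}$ be an orthonormal basis of $\mathcal J_{x_i}+\mathcal J_{x_{i+1}}$ in the pinned space. It has 2, 3 or 4 elements, according as the cell has two, one or no pinned ends. By (3.1),
$$d_i=c_i+\sum_l\int_{(x_i,x_{i+1})}e_l^2\,d\mu.$$
Each $e_l$ has energy one, so we bound this sum by accounting for the rest of the energy.

For a pin $x_i$, let $\pi_i$ be the fraction of the energy of the representer of $L_i$ that lies to the left of $x_i$. To the left of this pin each $e_l$ is a multiple of that representer, and $\sum_l(L_ie_l)^2$ is the variance of $L_i$. So the $e_l$ have total energy $\pi_i$ there. Likewise, they have total energy $1-\pi_{i+1}$ to the right of a pin $x_{i+1}$. Thus $d_0\le c_0+4$ if $N=0$, while otherwise
$$d_0\le c_0+2+\pi_1,\qquad d_N\le c_N+3-\pi_N.\tag{5.4}$$

Rescale an interior cell to $(0,1)$. A function $h$ vanishing at both ends satisfies
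$$\int_0^1(h'')^2\ge4\{h'(0)^2+h'(0)h'(1)+h'(1)^2\},$$
with equality for cubics. Hence $E^0_{12}=2$. By (5.1) with $\Sigma=E^{-1}$,
$$\sum_l\int_0^1(e_l'')^2\ge4(\Sigma_{11}+\Sigma_{22}+\Sigma_{12})\ge e^{\sigma_i}\psi(r_i),\qquad\psi(r)=\frac{4r-2r^2}{1-r^2}.$$
Therefore
$$d_i+1\le\{\tfrac23\sigma_i+2-e^{\sigma_i}\psi(r_i)\}+\pi_{i+1}-\pi_i.\tag{5.5}$$

*An elementary inequality.* We claim that, for $\sigma\ge0$ and $0<r<1$,
$$\tfrac23\sigma+2-e^\sigma\psi(r)\le\log(1/r)/\alpha^*.\tag{5.6}$$
The function $\psi(r)/r$ decreases on $(0,r_0]$ to its minimum $1/r_0$. Also $2-\psi(r)=(2-4r)/(1-r^2)$ and $1\le\alpha^*\le\log(1/r_0)<3/2$. Put $r'=e^\sigma r$. If $r'\le r_0$, the definition of $\alpha^*$ gives
$$2-e^\sigma\psi(r)\le2-\psi(r')\le\log(1/r')/\alpha^*.$$
If $r'>r_0$, then
$$2-e^\sigma\psi(r)\le2-r'/r_0\le1-\log(r'/r_0)\le\log(1/r')/\alpha^*.$$
Adding $\frac23\sigma\le\sigma/\alpha^*$ proves (5.6).

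Substitute (5.3)–(5.6) into (5.2). The $\pi_i$ cancel, leaving
$$\mathrm{df}(t,\tau)\le6+\frac1{\alpha^*}\sum_{i=0}^N\log\frac1{r_i}\le6+\frac1{\alpha^*}\log\frac1{|r(t,\tau)|}.$$
With Lemma 3.1, this proves Theorem 2.1(ii). □

### 5.3. Proof of Theorem 2.1(iii)

Only the upper bounds on $\alpha_m$ remain. Let $(K,\alpha)$ be admissible. By Lemma 3.1 it applies to Lebesgue measure on $[-R,R]$. As $R\to\infty$, the kernels converge to the kernel on the whole line, which is $\kappa(t-\tau)$ with
$$\kappa(t)=\frac1{2\pi}\int\frac{e^{i\xi t}}{1+\xi^{2m}}\,d\xi,\qquad\kappa(0)=\frac1{2m\sin(\pi/2m)}.$$
Indeed, their sections are bounded in norm, and every local weak limit reproduces compactly supported functions. Their diagonals are at least $\kappa(0)$, because restriction decreases the norm. Hence
$$|\kappa(t)|\le K\kappa(0)e^{-\alpha\kappa(0)|t|}.$$
So $1/(1+\xi^{2m})$ is analytic for $|\mathrm{Im}\,\xi|<\alpha\kappa(0)$. Its pole at $e^{i\pi/2m}$ forces $\alpha\le2m\sin^2(\pi/2m)$. For $m=1$ this bound is 2.

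For $m=2$, fix $r\le r_0$. On $[0,N+1]$ place mass $z$ at $j$ and mass $\gamma_j/\epsilon^2$ at $j+\epsilon$, for $j=0,\dots,N$. Take
$$\gamma_0=\gamma_N=2/r-4,\qquad\gamma_j=2r+2/r-8\ge0\quad(0<j<N).$$
Let $z\to\infty$ and then $\epsilon\to0$. The limiting form is $\int(h'')^2+\sum\gamma_jh'(j)^2$, on functions vanishing at $0,\dots,N$.

The inverse covariance matrix of the slopes $h'(j)$ is tridiagonal. Its off-diagonal entries are 2, and its diagonal entries are $2r+2/r$, except for $2/r$ at the two ends. The covariances are therefore $v(-r)^{|i-j|}$, with $v=r/\{2(1-r^2)\}$. Thus $|r(\epsilon,N+\epsilon)|\to r^N$, while the degrees of freedom of each interior pair tend to
$$1+\gamma_jv=\frac{2-4r}{1-r^2}.$$
Letting $N\to\infty$ in (2.1) and minimizing over $r$ gives $\alpha\le\alpha^*$. □

## 6. Proof of Theorem 2.2

Use the inner product $\langle\cdot,\cdot\rangle_F$. In (3.1), call $H_{<x}\oplus\mathcal J_x$ the *past* of $x$ and $\mathcal J_x\oplus H_{>x}$ its *future*.

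**Lemma 6.1.** *If $x\le y$, $f$ is in the past of $x$ and $g$ is in the future of $y$, then*
$$|\langle f,g\rangle_F|\le mKe^{2m\alpha}e^{-\alpha\,\mathrm{df}(x,y)}\|f\|\,\|g\|.$$

**Proof.** Since $K\ge1$, we may take $x<y$. By (3.1) we may take $f\in\mathcal J_x$ and $g\in\mathcal J_y$. Choose $m$ distinct points $x_i$ near $x$ and $m$ distinct points $y_j$ near $y$. Let $r_{ij}$ be the correlation of the values at $x_i$ and $y_j$ after pinning $x_1,\dots,x_{i-1},y_1,\dots,y_{j-1}$. Pins are limits of masses, so (2.1) gives
$$|r_{ij}|\le Ke^{-\alpha(\mathrm{df}(x_i,y_j)-2m)}.$$

Let $\Delta_{ij}$ be the covariance determinant for the first $i$ points of one group and the first $j$ of the other. Then $1-r_{ij}^2=\Delta_{ij}\Delta_{i-1,j-1}/(\Delta_{i-1,j}\Delta_{i,j-1})$. The largest canonical correlation $\varrho$ between the groups therefore satisfies
$$1-\varrho^2\ge\frac{\Delta_{mm}}{\Delta_{m0}\Delta_{0m}}=\prod_{i,j}(1-r_{ij}^2)\ge1-\sum_{i,j}r_{ij}^2.$$
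Now let the points coalesce at $x$ and $y$. Divided differences of order less than $m$ converge in norm to multiples of the derivative functionals, and df is lower semicontinuous. □

Part (i) follows by taking $f$ and $g$ to be the representers of $u^{(i)}(t)$ and $u^{(j)}(\tau)$. Keep this choice, for which $\|f\|\,\|g\|=\Omega_{ij}(t,\tau)$.

For (ii) we follow Nychka (1995) in summing the series of Cox (1983) with an exponential weight. Define $\mathcal R$ by $\langle\mathcal Ru,v\rangle_F=\int uv\,d(F-F_n)$. Then $\|\mathcal R\|=\eta_n<1$ and $\langle u,v\rangle_{F_n}=\langle(I-\mathcal R)u,v\rangle_F$. Hence
$$w^{(i,j)}(t,\tau)-w_F^{(i,j)}(t,\tau)=\sum_{\nu\ge1}\langle\mathcal R^\nu f,g\rangle_F.\tag{6.1}$$

Let $N=\lfloor\mathrm{df}(t,\tau)\rfloor$ and $x_l=\inf\{x>t:\mathrm{df}(t,x)\ge l\}$ for $1\le l\le N$. A point carries at most one degree of freedom, so $l-1\le\mathrm{df}(t,x_l)\le l$ and $\mathrm{df}(x_h,x_l)\ge l-h-2$ for $h\le l$. Let $\mathcal E_l$ project onto the future of $x_l$, with $\mathcal E_0=I$ and $\mathcal E_{N+1}=0$. The projections $\Pi_l=\mathcal E_l-\mathcal E_{l+1}$, $0\le l\le N$, sum to $I$, and $\Pi_Ng=g$.

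For $h<N$ the range of $\Pi_h$ lies in $H_{<x_{h+1}}$. The operator $\mathcal R$ maps $H_{<x}$ into the past of $x$, because $uv=0$ for $u\in H_{<x}$ and $v\in H_{>x}$. Lemma 6.1 thus gives
$$\|\Pi_l\mathcal R\Pi_h\|\le\eta_nK_1e^{-\alpha(l-h)}\quad(l>h),\qquad\|\Pi_lf\|\le K_1e^{-\alpha(l+1)}\|f\|.$$
For $l\le h$ use $\|\Pi_l\mathcal R\Pi_h\|\le\eta_n$. Summing two geometric series shows that $\mathcal R$ has operator norm at most $\delta_n$ for the norm $\max_le^{\beta l}\|\Pi_lu\|$. Consequently
$$|\langle\mathcal R^\nu f,g\rangle_F|\le K_1\delta_n^\nu e^{-\beta(N+1)}\|f\|\,\|g\|.$$
Substitute this in (6.1). □

## 7. Unequal weights and higher orders

Since $F$ is arbitrary, the bounds apply unchanged to weighted least squares, with $F_n$ replaced by the weighted empirical distribution. Theorem 2.1 also holds for each realization of a random design, and for a value of $\lambda$ chosen from the data.

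For $m\ge3$ we have determined $\alpha_m$ only up to an absolute factor. Interpolation at equally spaced knots suggests that $m\alpha_m\to\pi^2/4$. This is a conjecture, and the argument of Section 4 is not precise enough to prove it.

## Appendix

**Proof of Lemma 5.2.** Rescale the cell to $(0,1)$, and change the sign of $u$ if necessary so that it is positive there. Let $s_1<\dots<s_\ell$ be the atoms inside the cell, with masses $z_j$ and $Z=\mathrm{diag}(z_j)$.

*Step 1: the two ends.* If $0$ is a pin, let $y$ be the solution on $[0,1]$ that equals $s^3$ near $0$. If $0$ is the point $t$, let $y$ be a nontrivial left solution vanishing there. Let $p$ be the first cubic piece of $y$ in the cell, and normalize $y$ so that $p(1)=1$. By Lemma 5.1, $p$ has nonnegative coefficients, $p(0)=0$ and $p'''>0$. In the cell,
$$y(s)=p(s)-\sum_jz_jy(s_j)(s-s_j)_+^3/6.\tag{A.1}$$

The mirror construction at the right end gives a cubic $q(1-s)$, where $q$ has the same properties as $p$. Put
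$$B(h)=q'(0)h''(1)+q''(0)h'(1)+q'''(0)h(1).$$
Then $B((\cdot-s)^3/6)=q(1-s)$. Since $p'(1)\le3$ and $p''(1)\le6$, we have $0<B(p)\le6q(1)=6$. Hence, for $s,s'\in[0,1]$,
$$\frac{p(s')q(1-s)}{B(p)}\ge\frac{s'^3(1-s)^3}6\ge\frac{(s'-s)_+^3}6.\tag{A.2}$$

If $1$ is a pin, then $B(h)=6h(1)$. If $1$ is the point $\tau$, then $B(h)=0$ for every $h$ that is $C^2$ at $\tau$ and is a right solution beyond it. This is because $B(h)$ is $W_{12}-W_{03}$ for two right solutions, a quantity that is constant and vanishes at $b$.

*Step 2: positivity.* For the pair $(u,y)$, all $W_{ij}$ are positive on $(0,1]$. If $0$ is a pin, this follows from Lemma 5.1 because $u'(0),u''(0)>0$. Otherwise $u$ and $y$ are independent left solutions with $W_{01}(0)>0$. Thus $y/u$ increases from zero, and $y>0$ in the cell.

Also $B(y)>0$. If $1$ is a pin, use $W_{01}(1)=-u'(1)y(1)>0$. Otherwise $B(u)=0$, so
$$u(1)B(y)=q'(0)W_{02}(1)+q''(0)W_{01}(1)>0.$$

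Put $\zeta_j=1-\sum_{l\le j}z_ly(s_l)q(1-s_l)/B(p)$. By (A.1), these numbers decrease from $\zeta_0=1$ to $\zeta_\ell=B(y)/B(p)>0$. By (A.1) and (A.2), $y(s_j)\ge p(s_j)\zeta_{j-1}$. Therefore
$$\zeta_j\le\zeta_{j-1}\{1-z_js_j^3(1-s_j)^3/6\}.$$
The kernel of the clamped cell without masses has diagonal $s^3(1-s)^3/3$. If $C$ is its matrix on the atoms, we obtain
$$0<\zeta_\ell\le\exp\{-\mathrm{tr}(CZ)/2\}.\tag{A.3}$$

*Step 3: a determinant formula.* Let $Q^0$ be the pinned form with the masses in the cell deleted. Let $\phi_1,\phi_2$ minimize $Q^0$ subject to $(L_i,L_{i+1})=(1,0)$ and $(0,1)$, respectively. Let $g$ be the kernel of $Q^0$ on the subspace $L_i=L_{i+1}=0$.

Suppose that $L_iv=0$ and that $Q^0(v,h)=\epsilon h(s)+cL_{i+1}h$ for all $h$, where $s\in(0,1)$ and $\epsilon,c$ are constants. We claim that in the cell
$$v(s')=\epsilon\{(s'-s)_+^3/6-p(s')q(1-s)/B(p)\}.\tag{A.4}$$
Indeed, $v$ is a $C^2$ piecewise cubic. If $0$ is a pin, testing with the part of $v$ to the left of $0$ shows that this part vanishes. If $0$ is the point $t$, then $v$ begins as a left solution vanishing there. Either way, in the cell $v$ is a multiple of $p$ plus $\epsilon(\cdot-s)_+^3/6$. By Step 1, $B(v)=0$, which determines the multiple.

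If $E^0_{12}$ were zero, (A.4) would apply to $\phi_2$ with $\epsilon=0$, contradicting $L_{i+1}\phi_2=1$. So $E^0_{12}\ne0$. Now (A.4) applies with $\epsilon=1$ to
$$H(\cdot,s)=g(\cdot,s)+\phi_2(\cdot)\phi_1(s)/E^0_{12}.$$

Regard $g$, $H$, $\phi_1$ and $\phi_2$ as matrices and vectors on the atoms. Restoring the masses gives $E_{12}=E^0_{12}+\phi_1^T(Z^{-1}+g)^{-1}\phi_2$. By the determinant formula for a rank one update,
$$\frac{E_{12}}{E^0_{12}}=\frac{\det(I+HZ)}{\det(I+gZ)}.$$
By (A.4), $H$ is a strictly lower triangular matrix minus a matrix of rank one. The same formula, with (A.1), gives $\det(I+HZ)=\zeta_\ell$.

Finally, $g-C$ is positive semidefinite, since functions supported in the cell and clamped at its ends satisfy $L_i=L_{i+1}=0$. Let $\nu_j\ge0$ be the eigenvalues of $CZ$, so that $c_i=\sum\nu_j/(1+\nu_j)$. By (A.3),
$$0<\frac{E_{12}}{E^0_{12}}\le\prod_j\frac{e^{-\nu_j/2}}{1+\nu_j}\le e^{-3c_i/2}.\qquad\square$$
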